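\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A central limit theorem for Gaussian mixture approximations\\ to the nonlinear filtering problem with tree based branching}
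\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crisan and Li gave a central limit theorem for their Gaussian mixture approximation of the nonlinear filter under multinomial resampling, and left open the case of the tree based branching algorithm. We prove a functional central limit theorem for that algorithm in any dimension. For the linear and the dyadic tree the particles are neither sorted nor shuffled, and we need a non-degeneracy condition which holds for every elliptic signal with a non-constant sensor. For trees adapted to the particle positions no such condition is needed, and the branching noise vanishes in the limit. The theorem covers Gaussian variances of order $n^{-\varepsilon}$ for every $\varepsilon>0$, as well as the classical particle filter. It separates the limiting error into a bias and a conditionally Gaussian fluctuation, and gives the exact asymptotic mean square error.
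\end{abstract}

\section{Introduction}

In nonlinear filtering one observes a process $Y$ that carries noisy information about a hidden signal $X$, and seeks the conditional law $\pi_t$ of $X_t$ given the observations up to time $t$. A Gaussian mixture approximation replaces $\pi_t$ by a weighted sum of $n$ Gaussian measures. The weights degenerate over time, so at regular intervals each component is replaced by a random number of offspring.

Crisan and Li \cite{CL1} constructed such an approximation and bounded its $L^2$ error for two correction mechanisms. One is multinomial resampling. The other is the tree based branching algorithm (TBBA) of Crisan and Lyons \cite{CLy}, in which every offspring number has the least possible variance. In \cite{CL2} they gave a central limit theorem for multinomial resampling, with component variances of order $n^{-\varepsilon}$ and $0<\varepsilon\le1/2$. The concluding section of \cite{CL2} poses the corresponding problem for the TBBA.

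As far as we know, this problem is open even for ordinary particles. Central limit theorems for particle filters are known under multinomial and residual resampling \cite{DG,Cho,Ku}, and for branching filters with vanishing time step \cite{CX}. Gerber, Chopin and Whiteley \cite{GCW} treat stratified resampling after sorting along a Hilbert curve. They also prove consistency of SSP resampling, which is the TBBA on a linear tree (Lemma \ref{pivot}). In survey sampling this scheme is called ordered pivotal sampling \cite{DT}, and Chauvet \cite{Cha} proved martingale central limit theorems for a single draw from it. The closest work on unsorted particles is that of Flenghi and Jourdain \cite{FJ}. They prove a central limit theorem for one step of stratified resampling from an i.i.d.\ sample, using equidistribution modulo one of the partial sums of the weights. Their formula for later steps rests on a conjecture.

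The later steps are the main obstacle for the TBBA too. Its variance depends on the order of the particles and on the fractional parts of long sums of weights. After one correction, siblings are adjacent in the list, and the list keeps a trace of the tree. The empirical measure therefore does not determine the variance of the next correction.

\subsection{Contribution of the paper}

We show that the ordered list of particles has a stationary ergodic local limit at every correction time, and we obtain the branching variance from that limit.

Let $\pi^n$ be the approximation defined in Section 3, with variance parameter $\alpha=n^{-\varepsilon}$. The value $\varepsilon=\infty$, that is $\alpha=0$, gives the classical particle filter. Let $\rho^n,\rho$ be the unnormalised versions of $\pi^n,\pi$, let $\cY$ be the $\sigma$-algebra of the observations and $\tP$ the reference measure. Put $r_n=n^{\min\{\varepsilon,1/2\}}$ and
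\[
U^n=r_n(\rho^n-\rho),\qquad \bar U^n=r_n(\pi^n-\pi),\qquad G^n=\sqrt n\,\big(\rho^n-\tE[\rho^n\mid\cY]\big).
\]

\begin{theorem}\label{main}
Let $d\ge1$, $\varepsilon\in(0,\infty]$, and let Assumption (A) hold. Suppose that the corrections use multinomial resampling, or the TBBA on the linear, the dyadic or a spatial tree. For the linear and dyadic trees suppose also Assumption (B). There is a $\cY$-measurable process $b$, independent of the choice of $\varepsilon$ and of the mechanism, and a process $G$, centred Gaussian given $\cY$ with a law not depending on $\varepsilon$, such that the following hold.
\begin{enumerate}
\item[(i)] $G^n\Rightarrow G$, $U^n\Rightarrow U$ and $\bar U^n\Rightarrow\bar U$, where
\[
U=\one_{\{\varepsilon\le1/2\}}b+\one_{\{\varepsilon\ge1/2\}}G,\qquad
\bar U_t(\varphi)=\frac{U_t(\varphi)-\pi_t(\varphi)U_t(\one)}{\rho_t(\one)}.
\]
\item[(ii)] With $R$ and $M$ as in \eqref{R} and \eqref{M}, $U$ is the unique regular solution of
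\begin{equation}\label{spde}
U_t(\varphi)=\int_0^tU_s(A\varphi)ds+\int_0^tU_s(h\varphi)\cdot dY_s
+\one_{\{\varepsilon\le1/2\}}R_t(\varphi)+\one_{\{\varepsilon\ge1/2\}}M_t(\varphi),\quad\varphi\in C_b^4.
\end{equation}
\item[(iii)] For $\varphi\in C_b^2$,
$\ \tE[U^n_t(\varphi)^2]\to\one_{\{\varepsilon\le1/2\}}\tE[b_t(\varphi)^2]+\one_{\{\varepsilon\ge1/2\}}\tE[G_t(\varphi)^2]$.
\item[(iv)] The mechanism enters the conditional variance \eqref{varG} of $G$ only through quadratic forms $\Sigma_k$, one for each correction time $t_k$. For multinomial resampling $\Sigma_k(\psi)=\Var_{\pi_{t_k}}(\psi)$, and for spatial trees $\Sigma_k=0$. For the linear and dyadic trees $\Sigma_k$ is given by \eqref{Sigma}. It satisfies $\Sigma_k(\psi)\le\Var_{\pi_{t_k}}(\psi)$, with strict inequality if $\psi\ne\pi_{t_k}(\psi)$ $\pi_{t_k}$-almost everywhere.
\end{enumerate}
\end{theorem}

\begin{remark}
Even for multinomial resampling, \eqref{spde} differs from the equation stated in \cite{CL2}. Take $d=1$, $f=h=0$, $\sigma=1$ and $\varepsilon=1/2$. Then $\tE[\rho^n_t]$ is $\rho_t$ convolved with a centred Gaussian of variance $\alpha\beta(1+\lfloor t/\delta\rfloor)$. So the mean of $U(\varphi)$ jumps by $\frac\beta2\rho_{t_k}(\varphi'')$ at $t_k$, whereas the jumps in \cite{CL2} are centred. The continuous terms differ as well; for instance, the sensor term of $R$ is driven by $Y$ itself. We also index the limit by test functions, since $G$ need not be a measure. Our proofs use no result of \cite{CL1,CL2}.
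\end{remark}

Section 2 sets up the filtering problem and the limit equation, and Section 3 describes the algorithm. The proof has three steps: tightness (Section 4), convergence of the branching variance (Section 5), and identification of the limit (Section 6). Section 5 holds the main new argument. Section 7 concludes, and the Appendix proves the auxiliary lemmas.

\subsection{Notations}
\begin{itemize}\itemsep0pt
\item $C_b^l$: functions on $\R^d$ with bounded continuous derivatives of orders $0,\dots,l$, with norm $\|\cdot\|_{l,\infty}$.
\item $\|\cdot\|_p$: the norm of $L^p(\tP)$. Constants $C$ do not depend on $n$.
\item $\Gamma_{v,\omega}$: the Gaussian law with mean $v$ and covariance $\omega$.
\item $\fr(x)=x-\lfloor x\rfloor$, and $c:c'=\operatorname{tr}(cc')$ for symmetric matrices.
\item $t_k=k\delta$ and $T=t_N$, with $\delta>0$ and $N$ fixed.
\item $\D$: the separable Banach space of c\`adl\`ag functions on $[0,T]$ that jump only at $t_1,\dots,t_N$, with the supremum norm.
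\item $Z^n\Rightarrow Z$: for all $l$ and $\varphi_1,\dots,\varphi_l\in C_b^2$, the vector $(Y,Z^n(\varphi_1),\dots,Z^n(\varphi_l))$ converges in law under $\tP$, in $C([0,T],\R^m)\times\D^l$, to $(Y,Z(\varphi_1),\dots,Z(\varphi_l))$.
\end{itemize}
The law of $Y$ is fixed, and measurable functions of $Y$ can be approximated by continuous ones. Hence such convergence holds jointly with any $\cY$-measurable element of $\D$, and also under the original measure $\mathbb P$.

\section{The Filtering Problem and the Limit Equation}

The signal in $\R^d$ and the observation in $\R^m$ satisfy
\[
dX_t=f(X_t)dt+\sigma(X_t)dV_t,\quad X_0\sim\pi_0,\qquad dY_t=h(X_t)dt+dW_t,\quad Y_0=0,
\]
where $X_0$ and the Brownian motions $V,W$ are independent under $\mathbb P$. We write the generator as
\[
A=f\cdot\nabla+\tfrac12\sigma\sigma^\top:\nabla^2=\sum_{1\le|\mathbf i|\le2}g_{\mathbf i}\partial^{\mathbf i}.
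\]
Let $\nu_x$ be the law of the path $(h(X_s))_{s\le\delta}$ when $X_0=x$.

\begin{assumption}[A]
$f,\sigma\in C_b^6$ and $h\in C_b^2$.
\end{assumption}
\begin{assumption}[B]
For each $0\le k<N$, with positive probability $\nu_{X_{t_k}}$ is not purely atomic.
\end{assumption}

Assumption (A) is that of \cite{CL2}. By Lemma \ref{lattice}, (B) holds as soon as
\begin{equation}\label{suff}
\mathbb E\int_{t_k}^{t_{k+1}}\sum_{l=1}^m|\sigma^\top\nabla h^l|^2(X_s)ds>0,\qquad0\le k<N.
\end{equation}
If $\sigma\sigma^\top$ is uniformly elliptic, then $X_s$ has full support for $s>0$, so \eqref{suff} holds for every non-constant $h$.

Put $\mathcal E_{s,t}=\exp(\int_s^th(X_r)\cdot dY_r-\frac12\int_s^t|h(X_r)|^2dr)$ and $d\tP=\mathcal E_{0,T}^{-1}d\mathbb P$. Under $\tP$, the process $Y$ is a Brownian motion independent of $X$. With $\cY=\sigma(Y_s:s\le T)$ and $\rho_t(\varphi)=\tE[\mathcal E_{0,t}\varphi(X_t)\mid\cY]$, we have $\pi_t=\rho_t/\rho_t(\one)$ and the Zakai equation \cite[Chapter 3]{BC}
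\begin{equation}\label{zakai}
\rho_t(\varphi)=\pi_0(\varphi)+\int_0^t\rho_s(A\varphi)ds+\int_0^t\rho_s(h\varphi)\cdot dY_s.
\end{equation}

Fix $\beta>0$. For $s\in[t_k,t_{k+1})$ let $c_s=\beta I+\int_{t_k}^s\sigma\sigma^\top(X_r)dr$ and
\[
\hat\rho_s(F)=\tE[\mathcal E_{0,s}F(X_s,c_s)\mid\cY],\qquad
\mu_s(g)=\rho_{t_k}(\one)\,\tE[\mathcal E_{0,t_k}\mathcal E_{t_k,s}^2\,g(X_s)\mid\cY].
\]
Here and below, the matrix argument ranges over the compact set $\{c:\beta I\le c\le(\beta+\delta\|\sigma\|_\infty^2)I\}$. Set $[g,\psi](v,c)=\frac12c:(g\nabla^2\psi-\nabla^2(g\psi))(v)$. The bias is driven by
\begin{equation}\label{R}
R_t(\varphi)=\frac\beta2\sum_{0\le t_k\le t}\rho_{t_k}(\Delta\varphi)+\sum_{\mathbf i}\int_0^t\hat\rho_s([g_{\mathbf i},\partial^{\mathbf i}\varphi])ds+\int_0^t\hat\rho_s([h,\varphi])\cdot dY_s.
\end{equation}
The fluctuation is driven by a process $M$ which is linear in $\varphi$ and, given $\cY$, is centred Gaussian with independent increments and
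\begin{equation}\label{M}
\Var(M_t(\varphi)\mid\cY)=\Var_{\pi_0}(\varphi)+\int_0^t\mu_s(|\sigma^\top\nabla\varphi|^2)ds+\sum_{0<t_k\le t}\rho_{t_k}(\one)^2\Sigma_k(\varphi).
\end{equation}
The initial value in \eqref{spde} is contained in $R_0$ and $M_0$.

\begin{definition}
Let $(U(\varphi))_{\varphi\in C_b^2}$ be processes with paths in $\D$, adapted to a filtration for which $Y$ is a Brownian motion. We call $U$ \emph{regular} if it is almost surely linear in $\varphi$, if $\sup_t\|U_t(\varphi)\|_2\le C\|\varphi\|_{2,\infty}$, and if $U_t(\varphi_l)\to0$ in probability whenever $\varphi_l$ and its first two derivatives tend to $0$ boundedly and pointwise.
\end{definition}

\section{Gaussian Mixtures with Tree Based Branching}

The algorithm is that of \cite{CL1,CL2}, written in dimension $d$. Its random inputs are mutually independent and independent of $(X,Y)$.

\textbf{Initialisation}: Draw $x_1^0,\dots,x_n^0$ independently from $\pi_0$, and set $\xi_0=1$.

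\textbf{Recursion}: On $[t_k,t_{k+1})$, start from $a_j(t_k)=1$ and $v_j(t_k)=x_j^k$, and let
\[
da_j=a_jh(v_j)\cdot dY,\qquad dv_j=f(v_j)dt+\sqrt{1-\alpha}\,\sigma(v_j)dV^j,\qquad c_j(t)=\beta I+\int_{t_k}^t\sigma\sigma^\top(v_j)ds.
\]
Define $\pi^n_t=\rho^n_t/\rho^n_t(\one)$, where
\[
\rho^n_t=\frac{\xi_k}n\sum_ja_j(t)\Gamma_{v_j(t),\alpha c_j(t)},\qquad\text{and let}\qquad
\hat\rho^n_t=\frac{\xi_k}n\sum_ja_j(t)\delta_{(v_j(t),c_j(t))}.
\]
With $\varphi^\alpha(v,c)=\Gamma_{v,\alpha c}(\varphi)$ we have $\rho^n_t(\varphi)=\hat\rho^n_t(\varphi^\alpha)$.

\textbf{Correction}: Let $(a_j^k,v_j^k,c_j^k)$ be the left limits at $t_{k+1}$. Draw $z_j^k=v_j^k+(\alpha c_j^k)^{1/2}\zeta_j^k$ with $\zeta_j^k$ standard normal. Put
\[
\bar a^k=\frac1n\sum_ja_j^k,\qquad w_j^k=a_j^k/\bar a^k,\qquad\xi_{k+1}=\xi_k\bar a^k.
\]
Draw offspring numbers $o_j^k$ with means $w_j^k$ and sum $n$. The new list $(x_i^{k+1})_{i\le n}$ consists of $o_1^k$ copies of $z_1^k$, followed by $o_2^k$ copies of $z_2^k$, and so on. In multinomial resampling, $o_j^k$ counts the occurrences of $j$ in $n$ independent draws with probabilities $w_j^k/n$.

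\subsection{The branching algorithm}

We drop the index $k$. Take a binary tree with leaves $1,\dots,n$ and identify each node $B$ with its set of leaves. Put $w_B=\sum_{j\in B}w_j$ and $p_B=\fr(w_B)$. The TBBA gives $\lfloor w_B\rfloor+\eta_B$ offspring to $B$, where $\eta_B\in\{0,1\}$ is defined from the root downwards, starting with $\eta=0$.

Let $B$ have children $B',B''$, and write $p=p_{B'}$, $q=p_{B''}$ and $\iota=\one_{\{p+q\ge1\}}$, so that $p_B=p+q-\iota$. Independently at each node, one child is chosen as the \emph{heir}. It is $B''$ with probability $q/(p+q)$ if $\iota=0$ (where $0/0=0$), and with probability $(1-q)/(2-p-q)$ if $\iota=1$. The heir receives $\eta=\eta_B$, and the other child receives $\eta=\iota$.

We consider three kinds of tree.
\begin{itemize}\itemsep0pt
\item The \emph{linear} tree has internal nodes $\{1,\dots,j\}$, $2\le j\le n$. Up to reversing all lists, this is the implementation in \cite[Section 9.2.1]{BC}, to which \cite{CL1} refers.
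\item The \emph{dyadic} tree has as nodes the distinct non-empty sets $(i2^r,(i+1)2^r]\cap\{1,\dots,n\}$.
\item A \emph{spatial} tree is chosen after the $z_j$ are known. Divide $\R^d$ into cubes of side $\ell_n$, where $\ell_n\to0$ and $n\ell_n^d\to\infty$. We require only that the particles in each occupied cube form a node.
\end{itemize}

The TBBA can also be run from the leaves upwards, as the rounding procedure of \cite{DT,Sr}. Put
\[
d_+=\min(q,1-p),\qquad d_-=\min(p,1-q),\qquad\kappa(p,q)=d_+d_-=\min\{pq,(1-p)(1-q)\}.
\]
Give each internal node an independent uniform variable $u_B$. Start from the vector $w$ and process the nodes, children first. If $pq=0$, do nothing and set $D_B=0$. Otherwise $B'$ and $B''$ each contain exactly one non-integer entry, at positions $J'$ and $J''$. Add $D_B$ to the first entry and subtract it from the second, where
\[
D_B=d_+\ \text{ if }u_B(d_++d_-)<d_-,\qquad D_B=-d_-\ \text{ otherwise}.
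\]
The move $D_B$ is centred with variance $\kappa(p,q)$, and it leaves at most one non-integer entry in $B$. Entry $j$ stays in $[\lfloor w_j\rfloor,\lceil w_j\rceil]$ and no longer changes once it is an integer. The procedure makes sense whatever the total weight is. For $g\in\R^n$ put $\gamma_B=\kappa(p,q)(g_{J'}-g_{J''})^2$, with $\gamma_B=0$ if $pq=0$.

\begin{lemma}\label{pivot}
Fix a finite binary tree, non-negative weights $w$ and a vector $g$.
\begin{enumerate}\itemsep0pt
\item[(a)] If $\sum_jw_j$ is an integer, the final vector $o$ has the law given by the TBBA. Thus $\sum_j(o_j-w_j)g_j=\sum_BD_B(g_{J'}-g_{J''})$ is a sum of martingale differences with conditional variances $\gamma_B$.
\item[(b)] In that case $\Var(\sum_jo_jg_j)\le\sum_j\fr(w_j)g_j^2$.
\item[(c)] For any total weight and almost every $u$, the final vector and all the $\gamma_B$ are continuous at $(w,u,g)$.
\end{enumerate}
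\end{lemma}

The proof is in Appendix A.1. For the correction at $t_{k+1}$ and $\psi\in C_b$, take $g_j=\psi(z_j^k)$ and define
\[
\Sigma^n_{k+1}(\psi)=\frac1n\sum_B\gamma_B\ \ \text{(TBBA)},\qquad
\Sigma^n_{k+1}(\psi)=\frac1n\sum_jw_jg_j^2-\Big(\frac1n\sum_jw_jg_j\Big)^2\ \ \text{(multinomial)}.
\]
In both cases this is the predictable quadratic variation of $n^{-1/2}\sum_j(o_j-w_j)g_j$, revealed one node or one draw at a time.

\subsection{Evolution equation}

Let $\varphi\in C_b^2$. Since $\partial_c\varphi^\alpha=\frac\alpha2(\nabla^2\varphi)^\alpha$, It\^o's formula gives, between corrections,
\begin{equation}\label{ito}
d\rho^n_t(\varphi)=\sum_{\mathbf i}\hat\rho^n_t\big(g_{\mathbf i}(\partial^{\mathbf i}\varphi)^\alpha\big)dt+\hat\rho^n_t(h\varphi^\alpha)\cdot dY_t+n^{-1/2}dM^n_t(\varphi),
\end{equation}
where
\begin{align}
\sqrt n\,M^n_t(\varphi)={}&\sum_j\big(\varphi(x_j^0)-\pi_0(\varphi)\big)+\sqrt{1-\alpha}\sum_j\int_0^t\xi_{\lfloor s/\delta\rfloor}a_j\,(\nabla\varphi)^\alpha(v_j,c_j)\cdot\sigma(v_j)dV^j_s\nonumber\\
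&+\sum_{k:\,t_{k+1}\le t}\sum_j\Big(\xi_ka_j^k\big(\varphi(z_j^k)-\varphi^\alpha(v_j^k,c_j^k)\big)+\xi_{k+1}(o_j^k-w_j^k)\varphi(z_j^k)\Big).\label{Mn}
\end{align}
As $\xi_{k+1}w_j^k=\xi_ka_j^k$, the jump of $\rho^n(\varphi)$ at $t_k$ is that of $n^{-1/2}M^n(\varphi)$ plus $\hat\rho^n_{t_k}(\varphi^\alpha-\varphi)$. Hence, for $\varphi\in C_b^4$,
\begin{equation}\label{evol}
\rho^n_t(\varphi)=\pi_0(\varphi)+\int_0^t\rho^n_s(A\varphi)ds+\int_0^t\rho^n_s(h\varphi)\cdot dY_s+\alpha R^n_t(\varphi)+n^{-1/2}M^n_t(\varphi).
\end{equation}
Here, with $[g,\psi]_\alpha=\alpha^{-1}(g\psi^\alpha-(g\psi)^\alpha)$,
\[
R^n_t(\varphi)=\sum_{0\le t_k\le t}\hat\rho^n_{t_k}\Big(\frac{\varphi^\alpha-\varphi}\alpha\Big)+\sum_{\mathbf i}\int_0^t\hat\rho^n_s([g_{\mathbf i},\partial^{\mathbf i}\varphi]_\alpha)ds+\int_0^t\hat\rho^n_s([h,\varphi]_\alpha)\cdot dY_s.
\]
The term $\alpha R^n$ is absent if $\alpha=0$.

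\subsection{Conditioning on the observation}

Following Clark \cite{Cl}, write
\[
\int_{t_k}^th(v_j)\cdot dY=h(v_j(t))\cdot(Y_t-Y_{t_k})-\int_{t_k}^t(Y_s-Y_{t_k})\cdot dh(v_j(s)).
\]
The right side makes sense with $Y$ replaced by any continuous path $y$. This defines a conditional law $\bP=\bP^y$ of the algorithm given $Y=y$, and versions of $\rho$ and $\pi$. We write $\bE_x$ for a single particle started from $x$.

By (A), $h(v_j)$ is an It\^o process driven by $V^j$ whose coefficients are bounded continuous functions of $(\alpha,v_j)$. The exponential martingale bound and the continuous dependence of $v_j$ on its data give, for every $y$ and on each interval:
\begin{itemize}\itemsep0pt
\item[(F1)] $\sup_{x,\alpha}\bE_x[\sup_ta(t)^p]<\infty$ for all $p\ge1$;
\item[(F2)] $(a,v,c,z)$ is continuous in probability in $(\alpha,x)\in[0,1]\times\R^d$, uniformly in time.
\end{itemize}
Since $h$ is bounded, (F1) also holds under $\tP$. By Jensen's inequality and successive conditioning, every moment of $\xi_k$ is bounded in $n$ under both laws.

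Let $\hat\rho^{(\alpha)}$ and $\rho^{(\alpha)}$ be the conditional expectations, given $\cY$, of $\hat\rho^1$ and $\rho^1$ for the algorithm run with one particle and parameter $\alpha$. The next lemma is proved in Appendix A.2.

\begin{lemma}\label{bias}
There is a regular process $b$, adapted to the observations, such that $\alpha^{-1}(\rho^{(\alpha)}-\rho)(\varphi)\to b(\varphi)$ in $L^p(\tP;\D)$ as $\alpha\to0$, for all $\varphi\in C_b^2$ and $p<\infty$. Moreover, if uniformly bounded functions $F_\alpha$ converge locally uniformly to a continuous $F$, then $\hat\rho^{(\alpha)}_s(F_\alpha)\to\hat\rho_s(F)$ in $L^2$ for each $s$.
\end{lemma}

\subsection*{Discussion of the parameter $\varepsilon$}

The last two terms of \eqref{evol} have orders $n^{-\varepsilon}$ and $n^{-1/2}$, which explains the three regimes in Theorem \ref{main}. The divergence found in \cite{CL2} for $\varepsilon>1/2$ comes from scaling by $n^\varepsilon$; on the scale $\sqrt n$ there is a centred limit. By part (iii), $\varepsilon=1/2$ already gives a mean square error of order $1/n$. Its constant, however, exceeds that of every $\varepsilon>1/2$ by $\tE[b_t(\varphi)^2]$.

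\section{Step One: Tightness}

This section applies to multinomial resampling and to the TBBA on any trees.

Fix $t$, put $K=\lfloor t/\delta\rfloor$, and let $F(v,c)$ be bounded and measurable. Define, backwards in $k\le K$,
\[
\Phi^K=a(t)F(v(t),c(t)),\qquad\psi_k(x)=\bE_x[\Phi^k],\qquad\Phi^{k-1}=a^{k-1}\psi_k(z^{k-1}),
\]
where the particle in $\bE_x[\Phi^k]$ starts at time $t_k$. Then $\pi_0(\psi_0)=\hat\rho^{(\alpha)}_t(F)$. Writing $\Phi_j^k$ for the value of $\Phi^k$ on particle $j$, we have the telescoping identity
\begin{align}
n\big(\hat\rho^n_t-\hat\rho^{(\alpha)}_t\big)(F)={}&\sum_j\big(\psi_0(x_j^0)-\pi_0(\psi_0)\big)+\sum_{k\le K}\xi_k\sum_j\big(\Phi_j^k-\psi_k(x_j^k)\big)\nonumber\\
&+\sum_{k<K}\xi_{k+1}\sum_j(o_j^k-w_j^k)\psi_{k+1}(z_j^k).\label{dec}
\end{align}
This is the usual martingale decomposition for Feynman--Kac particle systems \cite{DM}.

\begin{lemma}\label{mom}
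We have $\tE[\hat\rho^n_t\mid\cY]=\hat\rho^{(\alpha)}_t$ and, for $p\ge2$,
\[
\sup_t\|(\hat\rho^n_t-\hat\rho^{(\alpha)}_t)(F)\|_p\le C\|F\|_\infty n^{-1/2}.
\]
For every $y$ the following limits hold in $\bP$-probability, the last two in the weak topology:
\begin{equation}\label{lln}
\xi_k\to\rho_{t_k}(\one),\qquad\frac1n\sum_j\delta_{x_j^k}\to\pi_{t_k},\qquad\frac1n\sum_jw_j^k\delta_{z_j^k}\to\pi_{t_{k+1}}.
\end{equation}
\end{lemma}
\begin{proof}
Reveal $Y$ first, and then the algorithm one particle, node or draw at a time. By Lemma \ref{pivot}(a), the right side of \eqref{dec} is a sum of $O(n)$ martingale differences. This gives the first claim.

The function $\psi_k$ depends only on the increments of $Y$ after $t_k$, and $\sup_x\|\psi_k(x)\|_p\le C\|F\|_\infty$. By independence, the same bound holds at any point produced by the algorithm up to time $t_k$. By H\"older's inequality, each difference has $L^p$ norm at most $C\|F\|_\infty$. The inequalities of Burkholder and Minkowski give the stated bound.

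Under $\bP$ the $\psi_k$ are bounded, so the same argument applies. For $g\in C_b$, (F1) and (F2) give $\hat\rho^{(\alpha)}_{t_k}(g)\to\rho_{t_k}(g)$, and the first two limits follow. The third follows because $n^{-1}\sum_j(o_j^k-w_j^k)g(z_j^k)$ is centred with variance $O(1/n)$.
\end{proof}

\begin{proposition}\label{tight}
For $\varphi\in C_b^2$, the sequences $G^n(\varphi)$ and $M^n(\varphi)$ are tight in $\D$.
\end{proposition}
\begin{proof}
Their values at the times $t_k$ are bounded in $L^4$, by Lemma \ref{mom} and its proof. Let $t_k\le s\le t<t_{k+1}$. The bracket of $M^n(\varphi)$ over $[s,t]$ is at most $C\xi_k^2\int_s^tn^{-1}\sum_ja_j^2\,dr$, so $\|M^n_t(\varphi)-M^n_s(\varphi)\|_4\le C(t-s)^{1/2}$.

Now subtract from \eqref{ito} its conditional expectation given $\cY$, and multiply by $\sqrt n$. By Lemma \ref{mom}, the resulting $dt$ and $dY$ integrands are bounded in $L^4$. The Burkholder--Davis--Gundy inequality gives $\|G^n_t(\varphi)-G^n_s(\varphi)\|_4\le C(t-s)^{1/2}$. Kolmogorov's criterion applies on each interval.
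\end{proof}

\section{Step Two: Convergence of the Branching Variance}

Throughout this section $y$ is fixed. For the linear and dyadic trees we take it outside the null set of Lemma \ref{lattice}.

\begin{proposition}\label{qv}
For $0\le k<N$ and $\psi\in C_b$, the variable $\Sigma^n_{k+1}(\psi)$ converges in $\bP$-probability to a constant $\Sigma_{k+1}(\psi)$. This constant does not depend on $\varepsilon$ and has the properties listed in Theorem \ref{main}(iv).
\end{proposition}

The next five lemmas concern the linear and dyadic trees. Let $S$ be the shift on sequences. A function of a sequence is \emph{local} if it depends on finitely many coordinates. Random lists $e^n=(e^n_j)_{j\le n}$ \emph{converge locally} to a stationary sequence $e=(e_j)_{j\in\Z}$ if
\[
\frac1n\sum_jF(S^je^n)\to\sE[F(e)]\quad\text{in probability}
\]
for every bounded continuous local $F$. The boundedly many undefined terms are omitted, and $\sP,\sE$ refer to the limiting sequence. This is weak convergence in probability of the empirical laws of finite windows. It therefore extends to bounded local $F$ that are $\sP$-almost everywhere continuous.

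A stationary sequence is \emph{totally ergodic} if it is ergodic and $S$ has no root of unity other than $1$ as an eigenvalue. We prove the following by induction.

\medskip\noindent
$(H_k)$\quad\emph{The list $(x_j^k)_{j\le n}$ converges locally to a stationary sequence $\mathbf x$ with marginal $\pi_{t_k}$, whose law does not depend on $\varepsilon$. It is ergodic for the linear tree and totally ergodic for the dyadic tree.}
\medskip

The initial list is i.i.d., so $(H_0)$ holds. Assume $(H_k)$ and drop the index $k$. In both trees, the internal nodes correspond one to one to $j=2,\dots,n$: take the smallest node containing $j-1$ and $j$. Write $u_j,\gamma_j$ for the variables $u_B,\gamma_B$ of that node, and put $e_j^n=(x_j,z_j,w_j,u_j)$.

The limiting sequence $e$ is built as follows. Given $\mathbf x$, draw the pairs $(a_j,z_j)$ independently, as for a particle started from $x_j$ with $\alpha=0$. Put $w_j=a_j/\sE[a_0]$, and add independent uniform variables $u_j$. Then $\sE[w_0g(z_0)]=\pi_{t_{k+1}}(g)$.

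\begin{lemma}\label{marks}
The lists $e^n$ converge locally to $e$, which is ergodic, and totally ergodic in the dyadic case. For every real $\vartheta\neq0$,
\begin{equation}\label{prod}
\Pi_L(\vartheta):=\sE\prod_{j=1}^L\big|\sE[\exp(\mathrm i\vartheta w_j)\mid\mathbf x]\big|\to0\qquad(L\to\infty).
\end{equation}
\end{lemma}
\begin{proof}
First use $a_j$ in place of $w_j$. Given the list $(x_j)$, the coordinates are independent, so the average of a bounded continuous local function has conditional variance $O(1/n)$. Its conditional mean is the average of a bounded local function of $(x_j)$, which by (F2) is jointly continuous in $\alpha$ and its arguments. Now $(H_k)$ gives local convergence. By (F1) it follows that $\bar a\to\sE[a_0]$, so we may pass to $w_j$.

The sequence $e$ is a factor of the product of $\mathbf x$ with an i.i.d.\ sequence, so it inherits ergodicity and total ergodicity. The $j$th factor in \eqref{prod} is a function of $x_j$. By Lemma \ref{lattice} it is smaller than $1$ with positive probability. The ergodic theorem then shows that the product tends to $0$ almost surely.
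\end{proof}

To run the algorithm near $j$ we need one more coordinate, a \emph{phase} $\tau_j$ in a compact group $\mathbb G$:
\[
\text{linear tree: }\tau_j=w_1+\dots+w_j\in\R/\Z;\qquad\text{dyadic tree: }\tau_j=j\in\Z_2\text{ (the 2-adic integers)}.
\]
In the limit let $\tau_0$ be Haar distributed and independent of $e$, and let $\tau_j-\tau_{j-1}$ be $w_j$ or $1$ respectively. Then $(e_j,\tau_j)_{j\in\Z}$ is stationary. The next proof uses van der Corput's averaging device, which avoids the global dependence caused by normalising the weights.

\begin{lemma}\label{phase}
The lists $(e_j^n,\tau_j)$ converge locally to $(e_j,\tau_j)_{j\in\Z}$, and this sequence is ergodic.
\end{lemma}
\begin{proof}
Let $\chi$ be a non-trivial character of $\mathbb G$, and $F$ a bounded continuous function of $(e_j)_{|j|\le r}$. Then
\[
\bar F_L=\frac1L\sum_{i=1}^L\chi(\tau_i-\tau_0)\,F\circ S^i
\]
is a bounded continuous local function of $e$ alone. We claim that $\sE|\bar F_L|^2\to0$.

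For the dyadic tree, $\chi(1)\ne1$ is a root of unity, and the claim follows from total ergodicity and the mean ergodic theorem. For the linear tree, $\chi(\tau)=\exp(\mathrm i\vartheta\tau)$ with $\vartheta\ne0$. Expand the square and condition on $\mathbf x$. In a term with $i'-i>2r+1$, the weights $w_j$ with $i+r<j<i'-r$ enter only through $\chi$. The term is thus bounded by $\|F\|_\infty^2\Pi_{i'-i-2r-1}(\vartheta)$, and \eqref{prod} gives the claim.

In the finite list, averaging over $L$ shifts of the index gives
\[
\Big|\frac1n\sum_j\chi(\tau_j)F(S^je^n)\Big|\le\frac1n\sum_j|\bar F_L(S^je^n)|+O\Big(\frac{L+r}n\Big).
\]
Let $n\to\infty$ and then $L\to\infty$. The left side tends in probability to $0=\sE[\chi(\tau_0)F]$. Lemma \ref{marks} covers the trivial character. As $\mathbb G$ is compact, the products $\chi(\tau_0)F$ determine weak convergence. The other phases in a window are continuous functions of $\tau_0$ and $e$, so local convergence follows.

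Finally, these products span a dense subspace of $L^2(\sP)$. Their ergodic averages converge to constants: for non-trivial $\chi$ they equal $\chi(\tau_0)\bar F_L$, and for trivial $\chi$ we use Lemma \ref{marks}. This proves ergodicity.
\end{proof}

We now define local approximations $(o_j^{(r)},\gamma_j^{(r)})$ of $(o_j,\gamma_j)$, by the same rule in the finite list and in the limit.

For the linear tree, run the rounding procedure on the linear tree with leaves $j-r,\dots,j+r$, preceded by an auxiliary leaf with weight $\tau_{j-r-1}\in[0,1)$ and value $g=0$. Let $o_j^{(r)}$ be the final entry at $j$, and $\gamma_j^{(r)}$ the resulting value of $\gamma_j$.

For the dyadic tree, the nodes of level $r$ are the intervals $(i,i+2^r]$ with $\tau_i\in2^r\Z_2$. Let $o_j^{(r)}$ be the entry at $j$ after all nodes of level at most $r$ have been processed. Let $\gamma_j^{(r)}$ be the value of $\gamma_j$ if its node is among these, and $0$ otherwise.

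\begin{lemma}\label{off}
Under $\sP$, the pair $(o_j^{(r)},\gamma_j^{(r)})$ is almost surely constant for large $r$. Call its limit $(o_j,\gamma_j)$. Then $o_j$ is a non-negative integer, $\sE[o_1g(z_1)]=\pi_{t_{k+1}}(g)$, and the finite lists $(z_j,o_j)$ converge locally to $(z_j,o_j)_{j\in\Z}$. Moreover, in probability,
\begin{equation}\label{Sigma}
\Sigma^n_{k+1}(\psi)\to\Sigma_{k+1}(\psi):=\sE[\gamma_0]=\sE\big[\kappa(p,q)(\psi(z_{J'})-\psi(z_{J''}))^2\big],
\end{equation}
where $p,q,J',J''$ belong to the node that separates $-1$ from $0$.
\end{lemma}
\begin{proof}
The approximations are $\sP$-almost everywhere continuous. This follows from Lemma \ref{pivot}(c), because the $u_j$ are independent of the other coordinates and, for the linear tree, $\tau_j\ne0$ almost surely.

Consider the dyadic tree. Each node of level $r$ contains at most one non-integer $o_j^{(r)}$, and integer entries are final. Also $\gamma_j^{(r)}$ is final unless $\tau_{j-1}\in2^r\Z_2$. So the proportion of $j\le n$ at which the approximation is not final is at most $2^{1-r}+o(1)$. In the limit, stationarity gives
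\begin{equation}\label{nonint}
\sP(o_j^{(r)}\notin\Z)\le2^{-r},
\end{equation}
and $\sP(\tau_{j-1}\in2^r\Z_2)=2^{-r}$.

Consider the linear tree. The move $D_i$ at the node ending at $i$ depends only on $(\tau_{i-1},w_i,u_i)$, so truncation does not change it. Call $i$ a \emph{renewal} if $w_i-D_i\notin\Z$. After the move at a renewal, all entries to its left are integers. Hence the approximation at $j$ is final if there are renewals in both $[j-r,j-1]$ and $[j+1,j+r]$.

By \eqref{prod}, $w_i\notin\Z$ with positive probability. On that event $i$ is a renewal with positive conditional probability, since $\tau_i\neq0$. By ergodicity, the probability of renewals on both sides tends to $1$ as $r\to\infty$. At a continuity point of $w_i-D_i$, a renewal persists under small perturbations. The portmanteau theorem therefore shows that the proportion of $j\le n$ with renewals on both sides is asymptotically at least this probability.

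In both cases, letting $n\to\infty$ and then $r\to\infty$ gives the local convergence. It also gives \eqref{Sigma}, because $0\le\gamma_j,\gamma_j^{(r)}\le\|\psi\|_\infty^2$. Finally, the moves are centred, so $\sE[o_1^{(r)}g(z_1)]=\sE[w_1g(z_1)]$. Since $|o_1^{(r)}-w_1|\le1$, we may let $r\to\infty$.
\end{proof}

The limit of the new list is a tower in the sense of Kakutani. Let $O_0=0$ and $O_j-O_{j-1}=o_j$ for $j\in\Z$. Since $\sE[o_1]=1$, we have $O_j/j\to1$ as $|j|\to\infty$. Define $\mathbf x'$ by $x'_i=z_j$ for $O_{j-1}<i\le O_j$. Then
\begin{equation}\label{cocycle}
\mathbf x'\circ S=S^{o_1}\mathbf x'.
\end{equation}
Define a probability law $\sP'$ on sequences by
\[
\sP'(F)=\sE[\tilde F],\qquad\tilde F=\sum_{i=1}^{o_1}F(S^i\mathbf x').
\]

\begin{lemma}\label{tower}
The law $\sP'$ is stationary and ergodic with marginal $\pi_{t_{k+1}}$, and the list $(x_i^{k+1})$ converges locally to it.
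\end{lemma}
\begin{proof}
By \eqref{cocycle}, $\sP'(F\circ S)-\sP'(F)=\sE[F(S\mathbf x')\circ S-F(S\mathbf x')]=0$. Lemma \ref{off} gives the marginal. If $F$ is shift invariant, so is $F(\mathbf x')$ by \eqref{cocycle}. It is then $\sP$-almost surely constant, and $F$ is $\sP'$-almost surely constant.

Let $0\le F\le1$ be a continuous function of the coordinates $0,\dots,r$. Then
\[
\tilde F_L=\tilde F\,\one_{\{o_1\le L,\ o_2+\dots+o_L\ge r\}}
\]
is a bounded continuous function of $(z_j,o_j)_{1\le j\le L}$. Grouping the new particles by parent, we see that the average of $F$ along the new list is at least the average of $\tilde F_L$ along the old one. The latter tends to $\sE[\tilde F_L]$, which increases to $\sP'(F)$ as $L\to\infty$. The same argument for $1-F$ gives the matching upper bound.
\end{proof}

This proves $(H_{k+1})$ for the linear tree. For the dyadic tree, the sequence $(e_j,\tau_j)$ has every $2^r$th root of unity as an eigenvalue. We must show that branching destroys this periodicity, which could otherwise resonate with the tree at the next correction.

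\begin{lemma}\label{total}
For the dyadic tree, $\sP'$ is totally ergodic.
\end{lemma}
\begin{proof}
Let $\lambda\neq1$ satisfy $\lambda^\ell=1$, and let $g$ be bounded with $g\circ S=\lambda g$ $\sP'$-almost surely. Setting $g=0$ on an invariant null set, we may assume that this holds everywhere. Put $\mathbf g=g(\mathbf x')$. Since $\sP'(|g|)=\sE[o_1|\mathbf g|]$, it suffices to prove $\mathbf g=0$.

By \eqref{cocycle}, $\sE|\mathbf g|^2=\sE[\lambda^{O_L}\,\mathbf g\;\overline{\mathbf g\circ S^L}]$ for every $L$. Approximating $\mathbf g$ in $L^2(\sP)$, we need only show that
\begin{equation}\label{goal}
\sE\big[\lambda^{O_L}F\;\overline{F\circ S^L}\big]\to0\qquad\text{for }L=2^{r+2},\ r\to\infty,
\end{equation}
whenever $|F|\le1$ and $F$ depends only on $\tau_0$ and $(e_j)_{|j|\le r_0}$.

Take $2^r>r_0$. Let $B=(i,i+2^r]$ be the node of level $r$ with $2^r\le i<2^{r+1}$. It is determined by $\tau_0$ and lies in $(r_0,L-r_0)$. Let $\mathcal H$ be generated by $\mathbf x$, $\tau_0$, all the $u_j$, and the $(z_j,w_j)$ with $j\notin B$. Then $F$ and $F\circ S^L$ are $\mathcal H$-measurable.

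Fix $s\ge1$ and put $O^*=\sum_{j=1}^L\lfloor o_j^{(r+s)}\rfloor$. By \eqref{nonint}, $\sP(O^*\ne O_L)\le2^{2-s}$. We claim that
\begin{equation}\label{step}
O^*=\lfloor w_B\rfloor+\Psi(\fr(w_B)),
\end{equation}
where $\Psi:[0,1)\to\Z$ is an $\mathcal H$-measurable step function with at most $Cs$ pieces, single points included, and $C$ is absolute.

To see this, first process all nodes of level at most $r+s$ except the $s$ proper ancestors of $B$. At that stage the entries outside $B$ are $\mathcal H$-measurable, and the integer parts of the entries in $B$ add up to $\lfloor w_B\rfloor$. Since $B\subset[1,L]$, the remaining $s$ moves affect $O^*$ as if $B$ were one leaf of weight $w_B$. In each move, one of $p,q$ is $\mathcal H$-measurable, and the other is $\fr(w_B+\theta)$ with $\theta$ $\mathcal H$-measurable. Which entries are rounded, and in which direction, is determined by whether $pq=0$ and by the signs of $p+q-1$ and $u(d_++d_-)-d_-$. These three quantities are piecewise affine in $\fr(w_B)$, with a bounded number of pieces. This proves \eqref{step}.

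The function $x\mapsto\lambda^{\lfloor x\rfloor+\Psi(\fr(x))}$ on $\R/\ell\Z$ has at most $C\ell s$ pieces. Its mean is zero, because $1+\lambda+\dots+\lambda^{\ell-1}=0$. Consequently
\[
\big|\sE[\lambda^{O^*}\mid\mathcal H]\big|\le C\ell s\,\sup_I\big|\nu(I)-|I|\big|,
\]
where $\nu$ is the conditional law of $w_B/\ell$ modulo $1$ and $I$ ranges over arcs. The Erd\H os--Tur\'an inequality \cite{KN} bounds the supremum by $C(H^{-1}+\sum_{l=1}^H|\hat\nu(l)|/l)$ for every $H\ge1$.

Given $\mathcal H$, the weights in $B$ are independent. As $B$ is independent of $\mathbf x$, we get $\sE|\hat\nu(l)|=\Pi_{2^r}(2\pi l/\ell)$, which tends to $0$ by \eqref{prod}. Letting $r\to\infty$ and then $H\to\infty$ gives $\sE[\lambda^{O^*}\mid\mathcal H]\to0$ in $L^1$. The upper limit of the modulus in \eqref{goal} is therefore at most $2^{3-s}$, and $s$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{qv}]
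\emph{Linear and dyadic trees.} None of the limiting objects above involves $\varepsilon$. Lemmas \ref{tower} and \ref{total} close the induction, so \eqref{Sigma} holds for every $k$. Put $\psi_\circ=\psi-\pi_{t_{k+1}}(\psi)$. Adding a constant to $\psi$ does not change $\Sigma^n_{k+1}$, so Lemma \ref{pivot}(b) gives
\[
\bE[\Sigma^n_{k+1}(\psi)]\le\bE\Big[\frac1n\sum_j\min(w_j,1)\psi_\circ(z_j)^2\Big].
\]
By Lemma \ref{marks} and bounded convergence,
\[
\Sigma_{k+1}(\psi)\le\Var_{\pi_{t_{k+1}}}(\psi)-\sE\big[(w_0-1)^+\psi_\circ(z_0)^2\big].
\]
The variable $w_0$ is positive, has mean one and is not constant. So $\sP(w_0>1)>0$, and the law of $z_0$ is equivalent to $\pi_{t_{k+1}}$. This gives the strict inequality.

\emph{Multinomial resampling.} The claim follows from \eqref{lln}.

\emph{Spatial trees.} Let $n_L$ be the number of $j$ with $|z_j|>L$. A node inside a cube that meets the ball of radius $L$ has $\gamma_B=o(1)$, uniformly, by uniform continuity of $\psi$ on compact sets. At most $n_L$ internal nodes lie inside the other cubes. The remaining nodes are fewer than the occupied cubes, of which there are at most $C(1+L/\ell_n)^d+n_L$. Thus $\Sigma^n_{k+1}(\psi)\le o(1)+2\|\psi\|_\infty^2n_L/n$. The displacements $z_j-x_j$ have bounded second moments, so \eqref{lln} gives $\lim_L\limsup_n\bE[n_L/n]=0$. Hence the limit is $0$.
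\end{proof}

That spatial ordering can remove the resampling noise is known for stratified resampling \cite{GCW}. The last paragraph carries that idea over to trees.

\section{Step Three: Identification of the Limit}

\begin{proposition}\label{fdd}
We have $(G^n,M^n)\Rightarrow(G,M)$, where the pair is centred Gaussian given $\cY$, $M$ is as in \eqref{M}, and $G$ is regular. With $\psi_k,\Phi^k$ defined as in Section 4 for $\alpha=0$ and $F=\varphi$,
\begin{equation}\label{varG}
\Var(G_t(\varphi)\mid\cY)=\Var_{\pi_0}(\psi_0)+\sum_{k=0}^K\rho_{t_k}(\one)^2\int\Var_x(\Phi^k)\,\pi_{t_k}(dx)+\sum_{k=1}^K\rho_{t_k}(\one)^2\Sigma_k(\psi_k).
\end{equation}
\end{proposition}
\begin{proof}
Fix $y$ as in Section 5. By \eqref{dec} with $F=\varphi^\alpha$ and by \eqref{Mn}, any finite linear combination of variables $G^n_t(\varphi)$ and $M^n_t(\varphi)$ has the form
\[
\frac1{\sqrt n}\sum_j\Big(\phi_{0,\alpha}(x_j^0)-\pi_0(\phi_{0,\alpha})+\sum_{k<N}\xi_k\Theta_j^k+\sum_{k<N}\xi_{k+1}(o_j^k-w_j^k)\phi_{k+1,\alpha}(z_j^k)\Big).
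\]
Given the past at $t_k$, the $\Theta_j^k$ are independent and centred, with bounded fourth moments and with variances $\mathsf v_k(\alpha,x_j^k)$. By (F1) and (F2), the functions $\phi_{k,\alpha}(x)$ and $\mathsf v_k(\alpha,x)$ are bounded and jointly continuous.

In the last sum we may replace $\phi_{k+1,\alpha}$ by $\phi_{k+1,0}$. Indeed, by Lemma \ref{pivot}(b) or the multinomial variance formula, the error has conditional variance at most
\[
\xi_{k+1}^2\,\frac1n\sum_jw_j^k(\phi_{k+1,\alpha}-\phi_{k+1,0})^2(z_j^k),
\]
which tends to $0$ in probability by \eqref{lln}.

What remains is a sum of $O(n)$ martingale differences with fourth moments $O(n^{-2})$, so Lindeberg's condition holds. By \eqref{lln} and Proposition \ref{qv}, the sum of the conditional variances tends in probability to the constant
\[
\Var_{\pi_0}(\phi_{0,0})+\sum_{k<N}\Big(\rho_{t_k}(\one)^2\pi_{t_k}(\mathsf v_k(0,\cdot))+\rho_{t_{k+1}}(\one)^2\Sigma_{k+1}(\phi_{k+1,0})\Big).
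\]
Under these two conditions, the martingale central limit theorem \cite[Corollary 3.1]{HH} gives a centred normal limit with this variance. This yields \eqref{varG}. It also yields \eqref{M} and the independence of the increments of $M$, by It\^o's isometry and because $\varphi(z)-\varphi^\alpha(v,c)$ vanishes at $\alpha=0$.

Integrating over $y$ and using Proposition \ref{tight}, we obtain convergence in law jointly with $Y$. The limit laws for different finite sets of test functions are consistent, so they define $(G,M)$ on one probability space. The increments of $Y$ after $t$ are independent of $(Y_s,G^n_s,M^n_s)_{s\le t}$, and this passes to the limit. Hence $Y$ is a Brownian motion for the filtration of $(Y,G,M)$.

Linearity and the bound $\|G_t(\varphi)\|_2\le C\|\varphi\|_\infty$ also pass to the limit. Finally, $\Sigma_k(\psi)\le\pi_{t_k}(\psi^2)$, so \eqref{varG} tends to $0$ when $\varphi\to0$ boundedly and pointwise. Thus $G$ is regular.
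\end{proof}

\begin{proposition}\label{uniq}
Two regular solutions of \eqref{spde} with the same filtration and the same $Y,R,M$ are indistinguishable on each test function.
\end{proposition}
\begin{proof}
Their difference $Z$ solves the homogeneous equation. Let $E(t)$ be the supremum of $\|Z_s(\varphi)\|_2^2$ over $s\le t$ and $\|\varphi\|_{2,\infty}\le1$; it is finite. The equation gives $\|Z_r(\psi)-Z_s(\psi)\|_2\le C\|\psi\|_{4,\infty}|r-s|^{1/2}$. Under (A), the semigroup $(P_s)_{s\le T}$ of the signal is uniformly bounded on $C_b^2$ and on $C_b^4$.

Take $\varphi\in C_b^6$, $s_i=it/l$ and $\varphi_i=P_{t-s_i}\varphi$. Telescoping $Z_{s_i}(\varphi_i)$ gives
\begin{align*}
Z_t(\varphi)={}&\sum_{i=1}^l\int_{s_{i-1}}^{s_i}Z_r(h\varphi_i)\cdot dY_r+\sum_{i=1}^l\int_{s_{i-1}}^{s_i}(Z_r-Z_{s_{i-1}})(A\varphi_i)dr\\
&+\sum_{i=1}^lZ_{s_{i-1}}\Big(\varphi_i-\varphi_{i-1}+\frac tlA\varphi_i\Big).
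\end{align*}
The functions $A\varphi_i=P_{t-s_i}A\varphi$ are bounded in $C_b^4$, so the second sum is $O(l^{-1/2})$ in $L^2$. Since $A^2\varphi\in C_b^2$, the arguments in the third sum are $O(l^{-2})$ in $C_b^2$. Letting $l\to\infty$, we get
\[
\|Z_t(\varphi)\|_2^2\le C\|\varphi\|_{2,\infty}^2\int_0^tE(r)dr.
\]
Mollification, regularity and Fatou's lemma extend this to $\varphi\in C_b^2$. Gronwall's lemma gives $E=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{mom},
\[
U^n=r_n(\rho^{(\alpha)}-\rho)+r_nn^{-1/2}G^n,\qquad r_n\alpha\to\one_{\{\varepsilon\le1/2\}},\qquad r_nn^{-1/2}\to\one_{\{\varepsilon\ge1/2\}}.
\]
Lemma \ref{bias} and Proposition \ref{fdd} give $(U^n,M^n)\Rightarrow(U,M)$ with $U$ regular. Next,
\[
\bar U^n_t(\varphi)=\big(U^n_t(\varphi)-\pi_t(\varphi)U^n_t(\one)\big)/\rho^n_t(\one),
\]
and $\rho^n(\one)$ converges uniformly in probability to the positive continuous process $\rho(\one)$. This proves (i).

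The variables $U^n_t(\varphi)$ are bounded in $L^4$, and $\tE[b_t(\varphi)G_t(\varphi)]=0$. This proves (iii). Part (iv) is contained in Proposition \ref{qv} and \eqref{varG}.

For (ii), let $\varphi\in C_b^4$. For $\psi\in C_b^2$, Taylor's formula shows that $(\psi^\alpha-\psi)/\alpha\to\frac12c:\nabla^2\psi$ boundedly and locally uniformly. Hence $[g,\psi]_\alpha\to[g,\psi]$ in the same sense for $g\in C_b^2$. When $\varepsilon<\infty$, Lemmas \ref{bias} and \ref{mom}, dominated convergence and Doob's inequality now give $R^n(\varphi)\to R(\varphi)$ in $L^2(\tP;\D)$.

Subtract \eqref{zakai} from \eqref{evol} and multiply by $r_n$. The adapted c\`adl\`ag integrands $U^n(h\varphi)$ converge in law jointly with the Brownian integrator and with all other terms. By \cite[Theorem 2.2]{KP}, the stochastic integrals converge jointly as well. So $U$ solves \eqref{spde}, and Proposition \ref{uniq} gives uniqueness.
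\end{proof}

\section{Conclusions}

The Gaussian mixture filter satisfies a functional central limit theorem under tree based branching, which answers the question of \cite{CL2}. The choice $\varepsilon=\infty$ gives the same result for the classical particle filter with TBBA or SSP corrections. The bias is the same for all four mechanisms. The linear and dyadic trees reduce the branching variance of multinomial resampling, and spatial trees remove it.

Sections 4 and 6 apply to any trees for which $\Sigma^n_k$ converges in probability to a function of the observations. We have not proved this convergence for arbitrary sequences of trees, nor for the linear and dyadic trees when Assumption (B) fails.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{pivot}}

(a) In the top-down description, let $J_B$ be the leaf reached from $B$ by following heirs. Put $D_B=\iota-p$ if $B''$ is the heir, and $D_B=q-\iota$ otherwise. These variables are independent and centred, take values in $\{d_+,-d_-\}$, and vanish almost surely if $pq=0$. They therefore have the same law as the moves of the rounding procedure. For either choice of heir,
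\[
(\eta_{B'}-p)g_{J_{B'}}+(\eta_{B''}-q)g_{J_{B''}}=(\eta_B-p_B)g_{J_B}+D_B(g_{J_{B'}}-g_{J_{B''}}).
\]
By induction over the internal nodes $E\subset B$,
\[
\sum_{j\in B}(o_j-w_j)g_j=(\eta_B-p_B)g_{J_B}+\sum_{E\subset B}D_E(g_{J_{E'}}-g_{J_{E''}})\qquad\text{for all }g.
\]
So after the moves inside $B$, the entries of $B$ other than $J_B$ equal the integers $o_j$, and entry $J_B$ has fractional part $p_B$. Hence $J_{B'},J_{B''}$ are the positions $J',J''$ whenever $pq>0$. At the root $\eta_B=p_B=0$, and the final vector is $o$.

(b) For ordered pivotal sampling, a comparison with multinomial sampling is due to Chauvet and Ruiz-Gazen \cite{CR}. We argue directly, by induction on the number of leaves; one leaf is trivial.

Take two sibling leaves with parent $B$ and values $g',g''$. Let $J$ be the heir and $\bar g$ the mean of $g_J$. The two leaves contribute a constant plus $(\eta_B-\iota)g_J$, and $J$ is independent of $\eta_B$ and of the other offspring numbers. Condition on the latter variables. Since $\eta_B$ has mean $p_B$, the total variance is $|p_B-\iota|\Var(g_J)$ plus the variance for the tree in which $B$ is a leaf with value $\bar g$. It remains to check that
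\[
|p_B-\iota|\Var(g_J)+p_B\bar g^2\le pg'^2+qg''^2.
\]
For $\iota=0$ this is an equality. For $\iota=1$, put $s=(1-q)/(1-p_B)$. Then $\Var(g_J)=s(1-s)(g'-g'')^2\le sg'^2+(1-s)g''^2$, so the first term is at most $(1-q)g'^2+(1-p)g''^2$. The second is at most $(p+q-1)(g'^2+g''^2)$, and the inequality follows.

(c) Use induction over the nodes, and suppose that the vectors in both children are continuous at the given point. If $pq>0$ there, then $J',J''$ are locally constant and $d_\pm$ are continuous. So $D_B$ is continuous unless $u_B=d_-/(d_++d_-)$.

If $pq=0$ there, then $\kappa\to0$ on approaching the point, because $\kappa$ vanishes on the boundary of the unit square. The definition of $D_B$ gives $D_B^2\le\kappa/\min(u_B,1-u_B)$. So $D_B$ and $\gamma_B$ tend to $0$ whenever $0<u_B<1$. \qed

\subsection{Proof of Lemma \ref{bias}}

For $|\theta|\le1/2$, run one particle from $X_0$ with diffusion coefficient $\sqrt{1-\theta^2}\,\sigma$ and jumps $\theta(c^k)^{1/2}\zeta^k$ at the times $t_{k+1}$. Call its coordinates $v^\theta,c^\theta$, so that $v^0$ is a copy of $X$. Let $\mathcal E^\theta_t$ be $\mathcal E_{0,t}$ with $v^\theta$ in place of $X$. With a further standard normal vector $\zeta$, put
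\[
\Xi_t(\theta)=\mathcal E_t^\theta\,\varphi\big(v_t^\theta+\theta(c_t^\theta)^{1/2}\zeta\big).
\]
By the symmetry of the normal vectors, $\tE[\Xi(\theta)\mid\cY]=\rho^{(\theta^2)}(\varphi)$ for both signs of $\theta$.

Call a family of processes \emph{smooth} if it is twice continuously differentiable in $\theta$ as a map into $L^p(\tP;\D)$, for every finite $p\ge2$. Solutions of stochastic differential equations with $C_b^3$ coefficients inherit this property from their parameters and initial values \cite[Section 2.8]{Kr}. The matrix square root is smooth on $\{c\ge\beta I\}$. By induction over the intervals, $v^\theta-X_0$ and $c^\theta$ are therefore smooth.

Composition with a function in $C_b^2$ preserves smoothness and obeys the chain rule. This follows from Taylor's formula and dominated convergence, since the second derivatives are bounded, and uniformly continuous near the range of each path. Integration of adapted processes against $ds$ or $dY$ is a bounded linear map, so $\log\mathcal E^\theta$ is smooth. All moments of $\sup_t\mathcal E_t^\theta$ are bounded in $\theta$, so $\mathcal E^\theta$ and $\Xi(\theta)$ are smooth too.

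Conditional expectation is a contraction of $L^p(\tP;\D)$. Thus $\theta\mapsto\rho^{(\theta^2)}(\varphi)$ is smooth and even, and Taylor's formula gives the first limit with $b(\varphi)=\frac12\tE[\Xi''(0)\mid\cY]$. This process is adapted, being a limit of adapted ones. By the chain rule,
\[
\Xi_t''(0)=\sum_{|\mathbf i|\le2}K_t^{\mathbf i}\,\partial^{\mathbf i}\varphi(v_t^0),
\]
where the $K^{\mathbf i}$ lie in every $L^p(\tP;\D)$ and do not depend on $\varphi$. Hence $b$ is regular. The last assertion holds because $\mathcal E_s^\theta F_{\theta^2}(v_s^\theta,c_s^\theta)\to\mathcal E^0_sF(v^0_s,c^0_s)$ in probability, with bounded moments. \qed

\subsection{Non-degeneracy of the weights}

\begin{lemma}\label{lattice}
Condition \eqref{suff} implies (B). Under (B), for almost every $y$ and every $k<N$, there is a set of $x$ of positive $\pi_{t_k}$-measure on which, for $\alpha=0$,
\[
|\bE_x[\exp(\mathrm i\vartheta a^k)]|<1\qquad\text{for all }\vartheta\ne0.
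\]
\end{lemma}
\begin{proof}
Work under $\tP$. Start two particles $v,v'$ from the same point $X_{t_k}$, with $\alpha=0$ and independent Brownian motions, and let $a,a'$ be their final weights. Let $\Lambda$ be the event that the path $h(v)$ is not an atom of $\nu_{X_{t_k}}$. Equivalently, given $v$, the paths $h(v)$ and $h(v')$ differ almost surely. Assumption (B) says that $\Lambda$ has positive probability.

The quadratic variation of $h^l(v)-h^l(v')$ is at least $\int|\sigma^\top\nabla h^l|^2(v_s)ds$. So $\Lambda$ occurs almost surely when one of these integrals is positive. This proves the first claim.

Given $(v,v')$, the variable $\log a-\log a'$ is Gaussian with variance $\int|h(v)-h(v')|^2ds$. Hence $\tP(\Lambda\cap\{a=a'\})=0$. By Fubini's theorem, for almost every $y$ and almost every starting point $x$, the weight $a$ is almost surely on $\Lambda$ not an atom of its own conditional law. When $\nu_x$ is not purely atomic, $\Lambda$ has positive probability from $x$, so the law of $a$ is not purely atomic. It is then not carried by a translate of a lattice, which gives the inequality. Finally, $\pi_{t_k}$ is equivalent to the law of $X_{t_k}$, because the weights are positive.
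\end{proof}

\begin{thebibliography}{99}\itemsep0pt
\bibitem{BC} A. Bain and D. Crisan, \emph{Fundamentals of Stochastic Filtering}, Springer, 2009.
\bibitem{Cha} G. Chauvet, ``Martingale central-limit theorems for pivotal sampling,'' arXiv:1510.08895, 2015.
\bibitem{CR} G. Chauvet and A. Ruiz-Gazen, ``A comparison of pivotal sampling and unequal probability sampling with replacement,'' arXiv:1609.02688, 2016.
\bibitem{Cho} N. Chopin, ``Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference,'' \emph{Ann. Statist.}, vol. 32, pp. 2385--2411, 2004.
\bibitem{Cl} J. M. C. Clark, ``The design of robust approximations to the stochastic differential equations of nonlinear filtering,'' in \emph{Communication Systems and Random Process Theory}, pp. 721--734, 1978.
\bibitem{CL1} D. Crisan and K. Li, ``Generalised particle filters with Gaussian mixtures,'' \emph{Stochastic Process. Appl.}, vol. 125, 2015; arXiv:1306.0255.
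\bibitem{CL2} D. Crisan and K. Li, ``A central limit type theorem for Gaussian mixture approximations to the nonlinear filtering problem,'' arXiv:1401.6592, 2014.
\bibitem{CLy} D. Crisan and T. Lyons, ``Minimal entropy approximations and optimal algorithms,'' \emph{Monte Carlo Methods Appl.}, vol. 8, pp. 343--355, 2002.
\bibitem{CX} D. Crisan and J. Xiong, ``A central limit type theorem for a class of particle filters,'' \emph{Commun. Stoch. Anal.}, vol. 1, pp. 103--122, 2007.
\bibitem{DM} P. Del Moral, \emph{Feynman--Kac Formulae}, Springer, 2004.
\bibitem{DG} P. Del Moral and A. Guionnet, ``Central limit theorem for nonlinear filtering and interacting particle systems,'' \emph{Ann. Appl. Probab.}, vol. 9, pp. 275--297, 1999.
\bibitem{DT} J.-C. Deville and Y. Till\'e, ``Unequal probability sampling without replacement through a splitting method,'' \emph{Biometrika}, vol. 85, pp. 89--101, 1998.
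\bibitem{FJ} R. Flenghi and B. Jourdain, ``Central limit theorem for the stratified resampling mechanism,'' arXiv:2308.02186, 2023.
\bibitem{GCW} M. Gerber, N. Chopin and N. Whiteley, ``Negative association, ordering and convergence of resampling methods,'' \emph{Ann. Statist.}, vol. 47, pp. 2236--2260, 2019.
\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.
\bibitem{Kr} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{KN} L. Kuipers and H. Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, 1974.
\bibitem{Ku} H. R. K\"unsch, ``Recursive Monte Carlo filters: algorithms and theoretical analysis,'' \emph{Ann. Statist.}, vol. 33, pp. 1983--2021, 2005.
\bibitem{KP} T. G. Kurtz and P. Protter, ``Weak limit theorems for stochastic integrals and stochastic differential equations,'' \emph{Ann. Probab.}, vol. 19, pp. 1035--1070, 1991.
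\bibitem{Sr} A. Srinivasan, ``Distributions on level-sets with applications to approximation algorithms,'' \emph{Proc. 42nd IEEE Symposium on Foundations of Computer Science}, pp. 588--597, 2001.
\end{thebibliography}
\end{document}
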